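\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A Short Proof of Valid Post-Selection Inference]{A Short Proof of Valid Post-Selection Inference with Many Controls and Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Abstract. This note gives a short, self-contained proof of the result of Chernozhukov, Hansen, and Spindler (2015a) that IV inference based on an orthogonal moment remains uniformly valid after Lasso selection of both controls and instruments. The proof covers Lasso and Post-Lasso, approximate sparsity, heteroscedastic non-Gaussian errors, and estimated penalty loadings. Its main device is to minimize the Lasso criterion under a cap on the number of variables and to show that the cap does not bind. This removes restricted eigenvalues from the argument. A scalar inequality takes the place of moderate deviation theory. No earlier result on high-dimensional estimation is used.
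\end{quote}

\section{Model and Inference Result}

We observe $n$ i.i.d.\ copies of $(y,d,x,z)$, where
\[
y=\alpha_0d+x'\beta_0+\varepsilon,\qquad d=x'\gamma_0+z'\delta_0+u,\qquad \E[f\varepsilon]=\E[fu]=0 .
\]
Here $d$ is a scalar endogenous variable, and $f=(x',z')'$ collects $p^x$ controls and $p^z$ instruments. The law of the data may change with $n$, and $p=p^x+p^z$ may be much larger than $n$. Write $z=\Pi x+\zeta$ with $\E[x\zeta']=0$. Put $\pi_0=(\gamma_0',\delta_0')'$, $\vartheta_0=\gamma_0+\Pi'\delta_0$, and $\theta_0=\beta_0+\alpha_0\vartheta_0$. Partialling out the controls leaves
\[
v:=f'\pi_0-x'\vartheta_0=\zeta'\delta_0,\quad \rho^d:=d-x'\vartheta_0=v+u,\quad \rho^y:=y-x'\theta_0=\alpha_0\rho^d+\varepsilon .
\]
Since $v$ is linear in $f$, we have $\E[\varepsilon v]=0$ and $\E[\rho^dv]=\E[v^2]$. The nuisance parameters are the coefficients of three regressions $h=w'b_0+e$ with $\E[we]=0$, namely
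\begin{equation}\label{three}
(h,w,b_0,e)=(d,f,\pi_0,u),\qquad (y,x,\theta_0,\rho^y),\qquad (f'\pi_0,x,\vartheta_0,v).
\end{equation}

We write $\En$ for the sample average, $\ip{g}{h}=\En[gh]$, $\|g\|_n=(\En g^2)^{1/2}$, and $\|g\|_{4,n}=(\En g^4)^{1/4}$. The index $j$ runs over regressors, and $\|t\|_0$ counts the non-zero entries of $t$. The Lasso of a response $Y$ on $w$ minimizes
\begin{equation}\label{lasso}
Q(t)=\tfrac12\|Y-w't\|_n^2+\sum_j\lambda_j|t_j| ,
\end{equation}
and Post-Lasso is least squares on the variables that Lasso selects. The penalties are those of Belloni, Chen, Chernozhukov, and Hansen (2012):
\begin{equation}\label{penalty}
\lambda_j=c_0\,n^{-1/2}\,\Phi^{-1}\Big(1-\frac{\kappa_n}{2p}\Big)\,\|w_j\hat g\|_n ,
\end{equation}
where $\Phi$ is the standard normal distribution function, $c_0>1$ is any constant, $\kappa_n\to0$, and $\log(1/\kappa_n)=O(\log(pn))$. In the first round $\hat g=Y-\En Y$. In each later round $\hat g$ is the Lasso or Post-Lasso residual from the round before. We allow any finite number of rounds, which may depend on the data. Chernozhukov, Hansen, and Spindler (2015a) propose the following estimator.

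\medskip
Algorithm 1. \textit{Using Lasso or Post-Lasso, regress (1) $d$ on $f$, (2) $y$ on $x$, and (3) the fitted value from (1) on $x$. Call the coefficients $\hat\pi$, $\hat\theta$, and $\hat\vartheta$. Form $\hat\rho^y=y-x'\hat\theta$, $\hat\rho^d=d-x'\hat\vartheta$, $\hat v=f'\hat\pi-x'\hat\vartheta$, and $\hat\psi(\alpha)=(\hat\rho^y-\alpha\hat\rho^d)\hat v$. The estimator, its estimated variance, and the score statistic are}
\[
\hat\alpha=\frac{\ip{\hat\rho^y}{\hat v}}{\ip{\hat\rho^d}{\hat v}},\qquad
\hat V=\frac{\|\hat\psi(\hat\alpha)\|_n^2}{\ip{\hat\rho^d}{\hat v}^2},\qquad
C(\alpha)=\frac{n(\En\hat\psi(\alpha))^2}{\|\hat\psi(\alpha)\|_n^2}.
\]

Their note leaves its regularity conditions to a supplement, Chernozhukov, Hansen, and Spindler (2015b). The conditions below are modeled on those of the supplement and of Belloni et al.\ (2012), whose names we keep. They are formulated afresh, and we do not assert a clause-by-clause match with either list. Fix constants $c,B>0$ and $q>4$ and sequences $\omega_n\to0$ and $\ell_n\to\infty$. Set
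\[
L=\log(2p/\kappa_n),\qquad \tau=\sqrt{2L/n},\qquad \tilde h=h-\E h .
\]

Condition AS (approximate sparsity). \textit{There is an integer $s\ge1$ with $\sqrt n\,s\tau^2\le\omega_n$ such that, for each regression in \eqref{three}, some non-random $b$ with $\|b\|_0\le s$ satisfies $\|b_0-b\|_1\le Bs\tau$ and $\E[(w'(b_0-b))^2]\le Bs\tau^2$.}

\medskip
Condition RF (reduced forms). \textit{(i) For each regression in \eqref{three} and all $j$, we have $\E[h^2]\le B$ and}
\begin{equation}\label{moments}
c\le\E[w_j^2e^2]\le\E[w_j^2\tilde h^2]\le B,\qquad c\le \E[f_j^2\varepsilon^2]\le B .
\end{equation}
\textit{(ii) With probability at least $1-\omega_n$, all expectations in \eqref{moments} are within $\omega_n$ of their sample analogs, $\max_{i,j}|f_{ij}|\sqrt s\,\tau\le\omega_n$, and $c\|t\|_2\le\|f't\|_n\le B\|t\|_2$ whenever $\|t\|_0\le\ell_ns$.}

\medskip
Condition SM (structural moments). \textit{We have $|\alpha_0|\le B$, $\E[|\varepsilon|^q+|u|^q+|v|^q]\le B$, $\E[v^2]\ge c$, and $\Omega:=\E[\varepsilon^2v^2]\ge c$.}

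\medskip
The sparsity assumption of the original note is that at most $s_n$ nuisance coefficients are non-zero, with $s_n^2\log^3p/n\to0$. It implies Condition AS with $b=b_0$ and $s=\min(s_n,p)$. Indeed, $L=O(\log p)$ if $p\ge n^{1/4}$, and $s^2L^2/n=O(n^{-1/2}\log^2n)$ otherwise. Condition AS also covers coefficients whose $j$th largest magnitude is $O(j^{-a})$ for some $a>1$. One takes $s=\lceil n^{1/(2a)}\rceil$, provided $\E[ff']$ has bounded eigenvalues and $s^2\log^2(pn)/n\to0$. The comparison of $e$ with $\tilde h$ in \eqref{moments} says that the first-round loadings are conservative, and it is automatic when $\E[e\mid w]=0$.

\medskip
Proposition 1. \textit{Let $\mathbf P_n$ be the set of laws that satisfy the model and Conditions AS, RF, and SM, and let $V=\E[v^2]^{-2}\Omega$. Along every sequence $P_n\in\mathbf P_n$,}
\[
\sqrt{n/V}\,(\hat\alpha-\alpha_0)\rightsquigarrow\mathcal N(0,1),\qquad \hat V/V\to_P1,\qquad C(\alpha_0)\rightsquigarrow\chi^2(1).
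\]
\textit{For $a\in(0,1)$ and $z_a=\Phi^{-1}(1-a/2)$, let $\mathrm{CR}$ be either $[\hat\alpha\pm z_a(\hat V/n)^{1/2}]$ or $\{\alpha:C(\alpha)\le z_a^2\}$. Then $\sup_{P\in\mathbf P_n}|P(\alpha_0\in\mathrm{CR})-(1-a)|\to0$.}

\medskip
The Appendix contains the proof, along with the extension to a vector $d$. The original argument passes through a general theory of orthogonal estimating equations and its specialization to affine-quadratic models. Much of the work, however, lies in the Lasso and Post-Lasso theory of Belloni et al.\ (2012) on which it draws. That theory bounds the noise by the moderate deviation theorem of Jing, Shao, and Wang (2003). It confines the Lasso error to a cone and passes from sparse to restricted eigenvalues as in Bickel, Ritov, and Tsybakov (2009). It then bounds the size of the selected model through the sublinearity of sparse eigenvalues, as in Belloni and Chernozhukov (2013). The two lemmas of the next section replace all of these steps.

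\section{Two Elementary Bounds}

The penalty has to dominate the noise. Because $c_0$ may be arbitrarily close to one, the bound on the noise needs the Gaussian constant. It does not need an accurate approximation to tail probabilities, which is what moderate deviation theory supplies.

\medskip
Lemma 1. \textit{Assume Condition RF. Let $(w,e)$ range over the three pairs in \eqref{three} and the pair $(f,\varepsilon)$, and put $\sigma_j^2=\E[w_j^2e^2]$. With probability at least $1-4\kappa_n-\omega_n$, all four pairs satisfy}
\[
|\ip{w_j}{e}|\le\Big(1+\frac{\omega_n}{6c}\Big)\sigma_j\tau\quad\text{\textit{for all }}j .
\]

The proof uses an inequality of Delyon (2009, Proposition 12), which we verify by one differentiation; see also Bercu and Touati (2019). Neither third moments of $w_je$ nor the restriction $\log p=o(n^{1/3})$ is required.

The second lemma is deterministic. Its remainder $r$ may depend on the data in any way, so it absorbs both the approximation error and the error in the estimated response of regression (3).

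\medskip
Lemma 2. \textit{Let $K,s\ge1$ be integers, let $\tau>0$, and put $m=50K^8s$. Suppose that $Y=w'b+e+r$ in the sample, with $\|b\|_0\le s$, and that}
\begin{itemize}
\item[(a)] $\|r\|_n\le K\sqrt s\,\tau$;
\item[(b)] $|\ip{w_j}{e}|+\tau/K\le\lambda_j\le K\tau$ \textit{for all} $j$;
\item[(c)] $\|t\|_2/K\le\|w't\|_n\le K\|t\|_2$ \textit{whenever} $\|t\|_0\le m+s$.
\end{itemize}
\textit{Then the Lasso solution is unique and has fewer than $m$ non-zero entries. If $\hat b$ is the Lasso or the Post-Lasso estimator, then, for a constant $D$ that depends only on $K$,}
\[
\|w'(\hat b-b)\|_n\le D\sqrt s\,\tau,\qquad \|\hat b-b\|_1\le Ds\tau .
\]

The obstacle is that (c) concerns only sparse vectors, while the Lasso is not known in advance to be sparse. We therefore minimize $Q$ over vectors with at most $m$ non-zero entries, where (c) applies at once. This minimizer turns out to use fewer than $m$ variables. It could have added any other variable and did not, so it is the Lasso solution.

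Bounds of this form are known, and our contribution is this route to them. The closest earlier work is Zhang and Huang (2008), who also obtain the rates from a bound on model size under condition (c), by a longer argument with Gaussian errors. Foucart (2022) gives deterministic sparsity bounds under restricted isometry conditions. Counting large residual correlations is a standard step, which Xiao and Zhang (2013) use to keep the iterates of an algorithm sparse. Checking that a restricted solution is globally optimal recalls the witness construction of Wainwright (2009), although there the support is fixed and an irrepresentable condition is imposed. The uniqueness argument is as in Tibshirani (2013). Comparing Post-Lasso directly with Lasso is also a known device; see Sun and Zhang (2012).

\section{Conclusion}

Uniformly valid inference with many controls and instruments follows from one exponential inequality, one deterministic bound for the Lasso, and the usual expansion of an orthogonal moment. The estimator and its tuning are unchanged, and no sample splitting is needed. The expansion and the round-by-round treatment of the loadings follow Belloni et al.\ (2012) and Chernozhukov, Hansen, and Spindler (2015b). Lemma 2 makes no use of the IV structure or of independence, so it may also shorten the analysis of related procedures such as the double selection of Belloni, Chernozhukov, and Hansen (2014).

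\appendix
\section{Proofs}

\subsection{Proof of Lemma 1}
The function $\log(1+t+t^2/3)-t+t^2/6$ vanishes at zero and has derivative $t^3/(9+9t+3t^2)$, which has the sign of $t$. Hence
\[
\exp(t-t^2/6)\le1+t+t^2/3\qquad\text{for all real }t.
\]
Let $\xi=\pm w_je/\sigma_j$, which has mean zero and variance one. Then $\E\exp(\tau\xi-\tau^2\xi^2/6)\le\exp(\tau^2/3)$. By independence and Markov's inequality, outside an event of probability at most $\exp(-L)$,
\[
n\tau\,\En\xi-n\tau^2\,\En\xi^2/6\le n\tau^2/3+L=5n\tau^2/6 ,
\]
that is, $\En\xi\le\tau(5+\En\xi^2)/6$. There are at most $8p$ choices of $\xi$, and $8p\exp(-L)=4\kappa_n$. On the event in RF(ii), all of them satisfy $\En\xi^2\le1+\omega_n/c$. \qed

\subsection{Proof of Lemma 2}
By convexity, $t$ minimizes $Q$ along the $j$th coordinate if and only if
\begin{equation}\label{kkt}
|\ip{w_j}{Y-w't}|\le\lambda_j,\quad\text{with }\ \ip{w_j}{Y-w't}=\lambda_j\,\mathrm{sign}(t_j)\ \text{ if }t_j\ne0 ,
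\end{equation}
and $t$ is a global minimizer if and only if \eqref{kkt} holds for all $j$.

\emph{The capped minimizer is accurate.} Let $\tilde b$ minimize $Q$ over $\{t:\|t\|_0\le m\}$. It exists because this set is closed and $Q$ is continuous and coercive. Put $\nu=\tilde b-b$. Expanding $Q(\tilde b)\le Q(b)$ gives
\[
\tfrac12\|w'\nu\|_n^2\le\ip{r}{w'\nu}+\sum_j\big\{\nu_j\ip{w_j}{e}+\lambda_j(|b_j|-|\tilde b_j|)\big\}.
\]
By (b), the summands with $b_j=0$ are non-positive, and each of the others is at most $2K\tau|\nu_j|$. The sum is therefore at most $2K\sqrt s\,\tau\|\nu\|_2$. By (a) and (c), the right side is at most $3K^2\sqrt s\,\tau\|w'\nu\|_n$, so
\begin{equation}\label{rate}
\|w'\nu\|_n\le6K^2\sqrt s\,\tau .
\end{equation}

\emph{The cap does not bind.} Let $J=\{j:|\ip{w_j}{Y-w'\tilde b}|\ge\lambda_j\}$. We have $Y-w'\tilde b=e+g$, where $g=r-w'\nu$ satisfies $\|g\|_n\le7K^2\sqrt s\,\tau$. By (b), $|\ip{w_j}{g}|\ge\tau/K$ for $j\in J$. Suppose $|J|\ge m$. Set $t_j=\mathrm{sign}\ip{w_j}{g}$ on $m$ elements of $J$ and $t_j=0$ elsewhere. Then (c) gives
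\[
m\tau/K\le\ip{w't}{g}\le K\sqrt m\cdot7K^2\sqrt s\,\tau ,
\]
or $m\le49K^8s$, a contradiction. Thus $|J|<m$.

A non-zero coordinate of $\tilde b$ can be varied without violating the cap, so it satisfies \eqref{kkt} and its index lies in $J$. Hence $\|\tilde b\|_0<m$. But then \emph{any} single coordinate can be varied without violating the cap. So \eqref{kkt} holds for all $j$, and $\tilde b$ is a Lasso solution. Every other solution has the same fitted values, by strict convexity of $\|\cdot\|_n^2$. It is thus supported in $J$ by \eqref{kkt}, and equals $\tilde b$ by (c).

\emph{Refitting changes little.} Write the Post-Lasso estimator as $\tilde b+t$, where $t$ is supported on the selected variables. The normal equations, \eqref{kkt}, (b), and (c) give
\[
\|w't\|_n^2=\ip{w't}{Y-w'\tilde b}\le K\tau\|t\|_1\le K^2\sqrt m\,\tau\|w't\|_n .
\]
With \eqref{rate}, this proves the prediction bound for both estimators. In both cases $\|\hat b-b\|_0\le m+s$, so $\|\hat b-b\|_1\le K\sqrt{m+s}\,\|w'(\hat b-b)\|_n$ by (c). \qed

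\subsection{Proof of Proposition 1}
Fix a sequence $P_n\in\mathbf P_n$. We use two classical facts about row-wise i.i.d.\ arrays. The weak law of large numbers holds if an absolute moment of order greater than one is bounded. Lyapunov's central limit theorem holds if an absolute moment of order greater than two is bounded and the variance is bounded away from zero.

\medskip
\emph{Step 1 (nuisance estimates).} We claim that in each of the three regressions
\begin{equation}\label{rates}
\|w'(\hat b-b_0)\|_n=O_P(\sqrt s\,\tau),\qquad\|\hat b-b_0\|_1=O_P(s\tau).
\end{equation}
We may assume that the response $Y$ satisfies $\|Y-h\|_n=O_P(\sqrt s\,\tau)$. In the first two regressions $Y=h$, and in the third this is \eqref{rates} for the first.

With $b$ from Condition AS, write $Y=w'b+e+r$, where $r=Y-h+w'(b_0-b)$. Markov's inequality gives $\|r\|_n=O_P(\sqrt s\,\tau)$. Also,
\begin{equation}\label{start}
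\|Y-\En Y-\tilde h\|_n\le\|Y-h\|_n+|\En h-\E h|=O_P(\sqrt s\,\tau).
\end{equation}
Take an integer $K>c_0\sqrt B$ with $1/K<(c_0-1)\sqrt c$, and let $D$ be as in Lemma 2. We work on the event where (a), (c), RF(ii), and the conclusion of Lemma 1 hold and the left side of \eqref{start} is at most $K\sqrt s\,\tau$. Since $\ell_n\to\infty$, the lower limit of its probability can be made arbitrarily close to one by taking $K$ large.

Suppose that the $\hat g$ used in some round satisfies
\begin{equation}\label{induct}
\|\hat g-g\|_n\le(K+D)\sqrt s\,\tau\qquad\text{for }g=\tilde h\text{ or }g=e,
\end{equation}
as it does in the first round. By the triangle inequality and RF(ii),
\[
\big|\,\|w_j\hat g\|_n-\E[w_j^2g^2]^{1/2}\big|\le(K+D)\omega_n+\sqrt{\omega_n}.
\]
Since $L\to\infty$, we have $\Phi^{-1}(1-\exp(-L))\sim\sqrt{2L}$. So \eqref{penalty} yields
\[
\lambda_j/\tau=c_0\,\E[w_j^2g^2]^{1/2}+o(1),\qquad\text{where}\quad \sqrt c\le\sigma_j\le\E[w_j^2g^2]^{1/2}\le\sqrt B .
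\]
The $o(1)$ term has a non-random bound that depends on neither $j$ nor the round. By Lemma 1 and the choice of $K$, condition (b) then holds for all $n$ beyond a threshold that is the same in every round. Lemma 2 applies, and the new residual $e+r-w'(\hat b-b)$ satisfies \eqref{induct} with $g=e$. By induction, the bounds of Lemma 2 hold in every round. Adding the approximation error $b_0-b$ gives \eqref{rates}.

\medskip
\emph{Step 2 (normality).} Put $A=\alpha_0(\hat\vartheta-\vartheta_0)-(\hat\theta-\theta_0)$ and $G=\hat\pi-\pi_0-((\hat\vartheta-\vartheta_0)',0')'$. Then $\hat\psi(\alpha_0)=(\varepsilon+x'A)(v+f'G)$. By \eqref{rates}, Lemma 1, and Condition AS,
\begin{align*}
|\En\hat\psi(\alpha_0)-\En[\varepsilon v]|
&\le\|A\|_1\max_j|\ip{x_j}{v}|+\|G\|_1\max_j|\ip{f_j}{\varepsilon}|+\|x'A\|_n\|f'G\|_n\\
&=O_P(s\tau^2)=o_P(n^{-1/2}).
\end{align*}
Since $\E|\varepsilon v|^{q/2}\le B$, the central limit theorem gives
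\begin{equation}\label{clt}
\sqrt{n/\Omega}\;\En\hat\psi(\alpha_0)\rightsquigarrow\mathcal N(0,1).
\end{equation}
By \eqref{rates}, the Cauchy--Schwarz inequality, and the law of large numbers,
\begin{equation}\label{jac}
\ip{\hat\rho^d}{\hat v}=\ip{\rho^d}{v}+o_P(1)=\E[v^2]+o_P(1).
\end{equation}
The first claim follows from the identity $\hat\alpha-\alpha_0=\En\hat\psi(\alpha_0)/\ip{\hat\rho^d}{\hat v}$.

\medskip
\emph{Step 3 (variance estimation).} Every sample vector satisfies $\|g\|_{4,n}\le n^{1/4}\|g\|_n$, and $n^{1/4}\sqrt s\,\tau\to0$. So \eqref{rates} shows that $\hat\rho^y-\rho^y$, $\hat\rho^d-\rho^d$, and $\hat v-v$ are $o_P(1)$ in the norm $\|\cdot\|_{4,n}$. In the same norm $\varepsilon$, $\rho^d$, and $v$ are $O_P(1)$, and therefore $\hat\rho^y-\tilde\alpha\hat\rho^d-\varepsilon$ is $o_P(1)$ for $\tilde\alpha\in\{\alpha_0,\hat\alpha\}$. The inequality $\|gh\|_n\le\|g\|_{4,n}\|h\|_{4,n}$ now gives $\|\hat\psi(\tilde\alpha)-\varepsilon v\|_n=o_P(1)$. As $\varepsilon^2v^2$ has a bounded moment of order $q/4>1$, we conclude that
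\[
\|\hat\psi(\tilde\alpha)\|_n^2=\Omega+o_P(1).
\]
With \eqref{jac} this gives $\hat V/V\to_P1$, and with \eqref{clt} it gives $C(\alpha_0)\rightsquigarrow\chi^2(1)$.

Both confidence sets thus have limiting coverage $1-a$ along every sequence $P_n\in\mathbf P_n$. Choosing $P_n$ with coverage error within $1/n$ of the supremum proves the uniform statement. \qed

\subsection{Extensions}
\emph{Several endogenous variables.} Let $d$ have fixed dimension $k$, and run regressions (1) and (3) for each component. Impose the conditions componentwise, with the lower bounds in Condition SM placed on the eigenvalues of $\Gamma=\E[vv']$ and $\Omega=\E[\varepsilon^2vv']$. Lemma 1 now involves $2k+2$ pairs, and Steps 1--3 apply entry by entry. The Cram\'er--Wold device gives $\sqrt n\,V^{-1/2}(\hat\alpha-\alpha_0)\rightsquigarrow\mathcal N(0,I_k)$ with $V=\Gamma^{-1}\Omega\Gamma^{-1}$. The sandwich estimator of $V$ is consistent, and the score statistic has a $\chi^2(k)$ limit.

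\emph{An exogenous variable.} If there are no instruments and $\E[d\varepsilon]=0$, omit regression (1) and use $d$ in place of both $f'\pi_0$ and $f'\hat\pi$. The proof applies with $v=\rho^d$ and $G=-(\hat\vartheta-\vartheta_0)$.

\emph{Separate penalty levels.} Suppose regressions (2) and (3) use $p^x$ in place of $p$ in \eqref{penalty}. Define $L_x$ and $\tau_x$ accordingly, and let $s_x=\lceil sL/L_x\rceil$, so that $s\tau^2\le s_x\tau_x^2\le2s\tau^2$. Apply both lemmas to the regressors $x$ with $(s_x,\tau_x)$. The prediction rates are unchanged. In Step 2, the resulting $\ell_1$ errors $O_P(s_x\tau_x)$ multiply only $\ip{x_j}{v}$ and $\ip{x_j}{\varepsilon}$, which are uniformly $O_P(\tau_x)$. Proposition 1 therefore holds if the eigenvalue bounds in RF(ii) hold for $x$ up to a diverging multiple of $s_x$. This is automatic when $L=O(L_x)$ or $p^x\le\ell_ns$.

\end{document}
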